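# Large Sample Statistics for Graphs of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known central limit theorems for the mean of unlabeled attributed graphs keep the number $n$ of vertices fixed. This paper proves a central limit theorem in which $n$ and the distribution may vary with the sample size $N$, and determines how large $N$ must be. For bounded data with a nondegenerate Fréchet function, it suffices that $N/(n^3\log n)\to\infty$. Under a $q$-th moment bound, $n^{3+2/(q-2)}$ observations suffice up to logarithmic factors. Both exponents are optimal. Below them the sample mean can fail to be $\sqrt N$-consistent, even if the Fréchet function is almost Euclidean on the whole graph domain.

## 1 Introduction

Averaging graphs without vertex correspondence is a basic step in clustering and comparing structured data. Jain and Obermayer [9] represented such graphs as points of an orbifold and stated a central limit theorem for their Fréchet mean. Kolaczyk et al. [10] proved one for sufficiently concentrated distributions. On manifolds, the classical theorem [2] has been extended to distributions with mass near the cut locus [7,8], to local means [18], and to Fréchet functions of low regularity [13]. All these results keep the space fixed, so they do not say how many graphs of a given order are needed. Finite sample bounds are known under entropy conditions [1], and dimension-free bounds under geometric conditions on the individual observations [11], but they give no limit law.

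This paper determines the required sample size up to logarithmic factors. We (1) prove a central limit theorem for graphs of growing order, which contains a corrected form of [9, Theorem 4], (2) bound the error of the sample mean at all sample sizes, (3) construct distributions that attain this bound up to logarithms when $N\ge n^2$, and (4) deduce the critical exponent under each moment condition of order $q>2$. For bounded data the exponent is three, although the graph domain has dimension of order $n^2$.

The approach has two parts. First, we study what an observation gains from being realigned when the candidate mean moves. The gain is nonnegative and small on average, as in the variance equality of [1,11]. Combining this with the dual Sudakov inequality [17] shows that the relevant complexity is the dimension times the logarithm of the number of vertex permutations. Second, we construct graphs for which realignment overfits the sample. Codes were used to make empirical minimizers overfit by Feldman [6], who could design the loss function. Here the loss is prescribed, so the coding has to be done by vertex permutations. We use small-bias codes [14], polynomial designs [16], secret sharing [19] arranged in the spirit of oblivious transfer [15], and the parity gadgets of Cai, Fürer and Immerman [3].

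Section 2 fixes the representation of graphs, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Representation of Graphs

We use the setting of [9]. Let $\mathbb E$ be a Euclidean space of attributes. A graph of order $n$ is described by a matrix in $\mathcal X=\mathbb E^{n\times n}$, with vertex attributes on the diagonal and edge attributes elsewhere. Put $D=\dim\mathcal X$.

A subgroup $\Gamma$ of the symmetric group $S_n$ acts orthogonally on $\mathcal X$ by renumbering vertices. A *graph* is an orbit $X=[x]\in\mathcal X/\Gamma$, and the *intrinsic metric* is
$$d(X,Y)=\min\{\|x-y\|:x\in X,\ y\in Y\}.$$
A minimizing pair is an *optimal alignment*. The *injectivity radius* of $M=[m]$ is $r_M=\frac12\min_{\gamma\ne\mathrm{id}}\|\gamma m-m\|$. If $\|v\|\le r_M$, then $d([m+v],M)=\|v\|$.

## 3 The Fréchet Sample Mean

### 3.1 Assumptions

Let $X,X_1,\dots,X_N$ be independent and identically distributed graphs. The *Fréchet function* and its empirical version are
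$$F(Y)=\mathrm E\,d(X,Y)^2,\qquad \hat F_N(Y)=\frac1N\sum_{i=1}^N d(X_i,Y)^2 .$$
Their minimizers are the *Fréchet means* and the *sample means*. We write $F(y)$ for $F([y])$.

Fix a Fréchet mean $M=[m]$ and scale the attributes so that $F(M)\le1$. Choose representations $x\in X$ and $x_i\in X_i$ optimally aligned with $m$, breaking ties lexicographically. Put
$$\xi=x-m,\qquad \xi_i=x_i-m,\qquad \Sigma=\mathrm E\,\xi\xi^{\top}.$$

Limits are taken as $N\to\infty$. The order $n$, the space $\mathbb E$, the group $\Gamma$, the distribution, and the quantities $\rho$ and $H$ below may all depend on $N$. Only $\lambda>0$ is fixed.

**(A1)** For some $\rho\in(0,\infty]$, we have $F(Y)-F(M)\ge\lambda\,d(Y,M)^2$ whenever $d(Y,M)\le\rho$.

**(A2)** There is a symmetric matrix $H\succeq\lambda I$ such that, for every fixed $R$,
$$\omega_N(R):=N\sup_{\|v\|\le R/\sqrt N}\big|F(m+v)-F(m)-\langle v,Hv\rangle\big|\to0 .$$

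**(A3)** The estimator $\hat M_N$ satisfies $\hat F_N(\hat M_N)\le\inf\hat F_N+o_P(1/N)$ and $P(d(\hat M_N,M)\le\rho)\to1$.

Conditions (A1) and (A2) are the uniform version of a positive definite Hessian. If $\rho=\infty$, every measurable sample mean satisfies (A3). We denote by $\hat m_N\in\hat M_N$ a representation optimally aligned with $m$.

### 3.2 A Central Limit Theorem

**Theorem 1 (Central Limit Theorem for Growing Order).** *Assume (A1)–(A3). Suppose there are levels $K=K_N\ge1$ with*
$$a_N:=\frac{K^2D\log(2N|\Gamma|)}{N}\to0,\qquad b_N:=\log(2|\Gamma|)\,\log^2(2D)\;\mathrm E\big[\|\xi\|^2\mathbf 1_{\{\|\xi\|>K\}}\big]\to0 .$$
*Then*
$$\Big\|\sqrt N(\hat m_N-m)-\frac1{\sqrt N}\sum_{i=1}^NH^{-1}\xi_i\Big\|=o_P(1).\tag{1}$$
*Moreover, if $\zeta_N$ is centered normal with covariance $H^{-1}\Sigma H^{-1}$, then*
$$\sup_\varphi\big|\mathrm E\,\varphi\big(\sqrt N(\hat m_N-m)\big)-\mathrm E\,\varphi(\zeta_N)\big|\to0,\tag{2}$$
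*where $\varphi$ ranges over all 1-Lipschitz functions $\mathcal X\to[-1,1]$.*

The theorem needs no density and no restriction on the support. For a fixed distribution on a fixed graph domain, $K=N^{1/4}$ is admissible, and (A1) and (A2) follow from a second order expansion of $F$ with positive definite $H$. This special case also follows from [20, Theorem 5.23]. It is the theorem of [9], except that the factor $H^{-1}$ is missing there.

The factor is needed, as it is on manifolds [7,8]. For $n=2$ and $\mathbb E=\mathbb R$, exchanging the vertices acts as $-1$ on a plane and fixes its orthogonal complement. In that plane, let the first coordinate be uniform on $[-2,2]$ and let the second be an independent fair choice of $\pm1/2$. Then $F(y)=\text{const}+\|y\|^2-2\chi(y)$, where
$$\chi(y)=|y_1|+\frac{y_2^2}{16|y_1|}\quad\text{if }|y_2|<4|y_1|,\qquad \chi(y)=\frac{|y_2|}2\quad\text{otherwise}.$$
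On the unit circle, $\chi$ attains its maximum $1$ only at $\pm(1,0)$. So the unique mean is $[(1,0)]$, and $H=\operatorname{diag}(1,7/8)$ on the plane. The second coordinate has limiting variance $16/49$, whereas $\Sigma_{22}=1/4$.

### 3.3 The Error of the Sample Mean

The next bound requires no relation between $n$ and $N$.

**Theorem 2 (Rate of Convergence).** *Assume (A1), (A3) and $d(X,M)\le1$ almost surely. Then*
$$d(\hat M_N,M)=O_P\Big(\frac1{\sqrt N}+\frac{\sqrt{D\log(2N|\Gamma|)}}{N}\Big).$$

For $\Gamma=S_n$ and fixed $\mathbb E$, the second term is $n^{3/2}/N$ up to logarithms. This term cannot be removed.

**Theorem 3 (Lower Bound).** *There are absolute constants $c,C$ with the following property. Let $\Gamma=S_n$ with $n$ sufficiently large, let $N\ge n^2$, and put $\delta_*=n^{3/2}/(N\log^cn)$. Then there is a finitely supported distribution of undirected graphs, with unique Fréchet mean $M$, such that:*

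*(P1) $d(X,M)\in\{0,1\}$ and $P(d(X,M)=1)\le n^2/N$.*

*(P2) Every graph $Y$ satisfies*
$$\Big(1-\frac{C}{\sqrt{\log n}}\Big)d(Y,M)^2\le F(Y)-F(M)\le d(Y,M)^2 .$$

*(P3) $r_M\ge\delta_*$.*

*(P4) With probability at least $1-n^{-1/2}$, every sample mean has distance at least $\delta_*$ from $M$.*

In a Euclidean space, $F(Y)-F(M)$ equals $d(Y,M)^2$. Property (P2) says that this identity holds globally up to a factor tending to one. By (P3), the mean has no symmetries. The error in (P4) is therefore not caused by a flat minimum, a competing minimum, or a singular mean.

### 3.4 The Critical Sample Size

**Theorem 4 (Critical Sample Size).** *Fix $\mathbb E$ and $q\in(2,\infty]$, and put $\kappa=3+2/(q-2)$. Let $\Gamma=S_n$ with $n=n_N\to\infty$. Consider sequences of distributions that satisfy (A1) with $\rho=\infty$, (A2), and $\|d(X,M)\|_{L^q}\le1$. Let $\hat M_N$ be a sample mean. There is a constant $c_q$ such that:*

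*(a) If $N\ge n^\kappa\log^{c_q}n$, then (1) and (2) hold for every such sequence. For $q=\infty$ it suffices that $N/(n^3\log n)\to\infty$.*

*(b) If $N\le n^\kappa/\log^{c_q}n$, there is such a sequence, with $\lambda=1/2$ and $H=I$, for which $\sqrt N\,d(\hat M_N,M)\to\infty$ in probability. In particular, (1) and (2) fail.*

## 4 Conclusion

Up to logarithmic factors, $n^{3+2/(q-2)}$ observations are sufficient, and in the worst case necessary, for the central limit theorem for the sample mean of graphs of order $n$. The bound on the order, treated in [9] as a technical device, thus governs when the normal approximation can be guaranteed. The exact logarithmic factor remains open. The lower bound concerns the sample mean, and we make no claim about other estimators.

## Appendix A: Proofs of Theorems 1 and 2

The letter $C$ denotes absolute constants. We write $a=a_N$, $b=b_N$ and $\tau=\mathrm E[\|\xi\|^2\mathbf 1_{\{\|\xi\|>K\}}]$. Note that $\tau\le Cb$.

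### A.1 The Gain from Realignment

For $x=m+\xi$ and $v\in\mathcal X$, define
$$h_v(x)=\max_{\gamma\in\Gamma}\langle\gamma x-x,\,m+v\rangle\ge0 .$$
Since $\Gamma$ acts orthogonally,
$$d([x],[m+v])^2=\|\xi-v\|^2-2h_v(x).\tag{3}$$
Optimal alignment of $x$ with $m$ means $h_0(x)=0$.

**Lemma 1.** *(i) $\mathrm E\,\xi=0$, and $\mathrm E\,h_v(x)\le\|v\|^2/2$ for all $v$.*

*(ii) Let $U_\delta(x)$ be the set of vectors $\gamma x-x$ of norm at most $2\|\xi\|+2\delta$. If $\|v\|,\|v'\|\le\delta$, then*
$$|h_v(x)-h_{v'}(x)|\le\max_{u\in U_\delta(x)}|\langle u,v-v'\rangle| .$$

*Proof.* By (3),
$$0\le F(m+v)-F(m)=\|v\|^2-2\langle\mathrm E\xi,v\rangle-2\,\mathrm Eh_v(x).$$
Taking $v=\mathrm E\xi$ gives $\mathrm E\xi=0$, and (i) follows.

A maximizer $\gamma$ in $h_v(x)$ satisfies $\|\gamma x-m-v\|\le\|\xi-v\|$, so $\|\gamma x-x\|\le2\|\xi-v\|$. Thus $h_v(x)=\max_{u\in U_\delta(x)}\langle u,m+v\rangle$ whenever $\|v\|\le\delta$. This gives (ii). ∎

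### A.2 A Maximal Inequality

We use three standard facts [12]. Here $\zeta$ is a standard normal vector in $\mathcal X$.

**(F1)** *Symmetrization and Dudley's bound.* Let $f_v$ be functions with an integrable envelope, continuous in a parameter $v$ from a ball, with $f_0=0$. Let $\mathcal N(T,u)$ be the Euclidean covering number of $T=\{(f_v(x_i))_{i\le N}\}_v$. Then
$$\mathrm E\sup_v\Big|\sum_i\big(f_v(x_i)-\mathrm Ef_v(x)\big)\Big|\le C\,\mathrm E\int_0^{\operatorname{diam}T}\sqrt{\log\mathcal N(T,u)}\,du .$$

**(F2)** $\mathrm E\max_{j\le J}\langle u_j,\zeta\rangle^2\le C\log(2J)\max_j\|u_j\|^2$.

**(F3)** *Dual Sudakov inequality* [17]. If a norm satisfies $\mathrm E\|\zeta\|_*\le\mu$, then the Euclidean ball of radius $\delta$ is covered by at most $\exp(C\delta^2\mu^2/\varepsilon^2)$ balls of $\|\cdot\|_*$-radius $\varepsilon$.

Put $\varepsilon_0=\delta\mu/\sqrt D$. It follows from (F3) that the Euclidean ball of radius $\delta$ is covered by at most
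$$\exp\big(CD\log(1+\varepsilon_0^2/\varepsilon^2)\big)\tag{4}$$
sets of $\|\cdot\|_*$-diameter at most $\varepsilon$. For $\varepsilon\ge\varepsilon_0$ this is (F3). For $\varepsilon<\varepsilon_0$, cover by $e^{CD}$ balls of radius $\varepsilon_0$, and cover each of these by $(5\varepsilon_0/\varepsilon)^D$ balls of radius $\varepsilon/2$. The bound extends to seminorms by adding a small multiple of the Euclidean norm.

Define
$$\Psi(w)=\sum_{i=1}^N\big(h_{w/\sqrt N}(x_i)-\mathrm E\,h_{w/\sqrt N}(x)\big),\qquad \Delta_L=\sup_{\|w\|\le3K\sqrt N}\frac{|\Psi(w)|}{L^2+\|w\|^2}.$$

**Lemma 2.** *For all $N$, all $K\ge1$ and all $L>0$,*
$$\mathrm E\,\Delta_L\le C\big(a^{1/4}L^{-1/2}+(a+b)^{1/2}L^{-1}\big).$$

*Proof.* Fix $0<\delta\le3K$ and put $R=\delta\sqrt N$. Split $h_v$ according to whether $\|\xi\|\le K$ or $\|\xi\|>K$. Let $V_1$ and $V_2$ be the suprema in (F1) for the two parts, taken over $\|v\|\le\delta$. Both have finite expectation by Lemma 1(ii).

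*The bounded part.* Let $f_v=h_v\mathbf 1_{\{\|\xi\|\le K\}}$. Given the sample, define
$$\|v\|_*=\max\{|\langle u,v\rangle|:u\in U_\delta(x_i),\ \|\xi_i\|\le K\},$$
with $\max\emptyset=0$. The maximum involves at most $N|\Gamma|$ vectors, each of norm at most $8K$. By (F2) we may take $\mu=CK\sqrt{\log(2N|\Gamma|)}$, and then $D\varepsilon_0=CR\sqrt a$.

Let $\Lambda=\sup_{\|v\|\le\delta}\sum_if_v(x_i)$. Lemma 1(i) gives $\Lambda\le R^2/2+V_1$. Since $f_v\ge0$, Lemma 1(ii) gives
$$\sum_i\big(f_v(x_i)-f_{v'}(x_i)\big)^2\le2\Lambda\,\|v-v'\|_* .$$
Apply (4) with $\varepsilon=u^2/(2\Lambda)$. The integral in (F1) is at most
$$C\int_0^\infty\sqrt{D\log\big(1+(2\Lambda\varepsilon_0)^2/u^4\big)}\,du\le C\sqrt{D\Lambda\varepsilon_0},$$
because $\int_0^\infty\sqrt{\log(1+u^{-4})}\,du<\infty$. By Jensen's inequality, $\mathrm EV_1\le C\big((R^2+\mathrm EV_1)R\sqrt a\big)^{1/2}$. Hence
$$\mathrm EV_1\le C\big(R^{3/2}a^{1/4}+R\sqrt a\big).$$

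*The tail part.* Now let $f_v=h_v\mathbf 1_{\{\|\xi\|>K\}}$ and
$$\|v\|_*^2=\sum_{i:\|\xi_i\|>K}\ \max_{u\in U_\delta(x_i)}\langle u,v\rangle^2,\qquad \mu^2=C\log(2|\Gamma|)\sum_{i:\|\xi_i\|>K}\|\xi_i\|^2 .$$
The vectors in the $i$-th term have norm at most $8\|\xi_i\|$. Euclidean distances in $T$ are bounded by $\|v-v'\|_*$. For $C$ large enough, we therefore have $\operatorname{diam}T\le\delta\mu$ and, by (F2), $\mathrm E_\zeta\|\zeta\|_*\le\mu$. By (4), the integral in (F1) is at most
$$C\delta\mu\int_0^{\sqrt D}\sqrt{\log(1+u^{-2})}\,du\le C\delta\mu\log(2D).$$
Since $\mathrm E\mu^2=CN\tau\log(2|\Gamma|)$, we obtain $\mathrm EV_2\le CR\sqrt b$.

*Combining the parts.* For every $R>0$ we now have
$$\mathrm E\sup_{\|w\|\le\min(R,\,3K\sqrt N)}|\Psi(w)|\le C\big(R^{3/2}a^{1/4}+R\sqrt{a+b}\big).$$
Apply this with $R=2^jL$ to the ball $\|w\|\le L$ for $j=0$, and to the shell $2^{j-1}L<\|w\|\le2^jL$ for $j\ge1$. On the $j$-th set, the denominator in $\Delta_L$ is at least $4^{j-1}L^2$. Summing over $j$ proves the lemma. ∎

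### A.3 Proof of the Theorems

Put $Z=N^{-1/2}\sum_i\xi_i$ and $\hat w=\sqrt N(\hat m_N-m)$. Then $\mathrm E\|Z\|^2\le1$ and $\|\hat w\|=\sqrt N\,d(\hat M_N,M)$. Let $\Phi(w)=N\big(F(m+w/\sqrt N)-F(m)\big)$, and define $\hat\Phi$ in the same way from $\hat F_N$. By (3) and (A3),
$$\hat\Phi(w)=\Phi(w)-2\langle Z,w\rangle-2\Psi(w),\qquad \hat\Phi(\hat w)\le\inf\hat\Phi+e_N,\tag{5}$$
where $0\le e_N=o_P(1)$.

In both theorems, $\hat F_N(M)\le1+o_P(1)$. In Theorem 2 this is immediate. In Theorem 1, the terms with $\|\xi_i\|\le K$ contribute a variable of mean at most $1$ and variance at most $K^2/N\to0$. The remaining terms have total mean $\tau\to0$. The triangle inequality now gives
$$d(\hat M_N,M)\le\hat F_N(\hat M_N)^{1/2}+\hat F_N(M)^{1/2}\le2+o_P(1).\tag{6}$$
So $d(\hat M_N,M)\le\min(\rho,3K)$ with probability tending to one. If this holds and $\Delta_L\le\lambda/4$, then (5), (A1) and $\hat\Phi(0)=0$ imply
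$$\tfrac\lambda2\|\hat w\|^2\le2\|Z\|\,\|\hat w\|+\tfrac\lambda2L^2+e_N .\tag{7}$$

*Proof of Theorem 2.* Take $K=1$, so that $b=0$, and $L=L_0(1+\sqrt a)$ with $L_0\ge1$. Lemma 2 gives $P(\Delta_L>\lambda/4)\le C\lambda^{-1}L_0^{-1/2}$. Since $L_0$ is arbitrary, (7) yields $\|\hat w\|=O_P(1+\sqrt a)$. ∎

*Proof of Theorem 1.* Lemma 2 gives $\Delta_1=o_P(1)$, so $\|\hat w\|=O_P(1)$ by (7). The vector $w^*=H^{-1}Z$ also satisfies $\|w^*\|=O_P(1)$.

Fix $R$, and let $N$ be so large that $R\le3K\sqrt N$. On the ball of radius $R$, the function $\hat\Phi$ differs from
$$\langle w-w^*,H(w-w^*)\rangle-\langle w^*,Hw^*\rangle$$
by at most $\omega_N(R)+2(1+R^2)\Delta_1$. If $\hat w$ and $w^*$ lie in this ball, (5) gives
$$\lambda\|\hat w-w^*\|^2\le e_N+2\omega_N(R)+4(1+R^2)\Delta_1=o_P(1).$$
Since $R$ is arbitrary, (1) follows.

For (2) we use [5, Theorem 1]. It states that a normalized sum of $N$ i.i.d. centered vectors in $\mathbb R^D$ of norm at most $\beta$ is within quadratic Wasserstein distance $\beta\sqrt{D(32+2\log_2N)/N}$ of the centered normal law with the same covariance.

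Apply this to $\xi'=\xi\mathbf 1_{\{\|\xi\|\le K\}}-\mathrm E[\xi\mathbf 1_{\{\|\xi\|\le K\}}]$ with $\beta=2K$. The distance is at most $C\sqrt a$. Since $\mathrm E\|\xi-\xi'\|^2\le\tau$, the normalized sums formed from $\xi$ and $\xi'$ are within distance $\sqrt\tau$. So are the two normal laws, as one sees from a normal pair with the joint covariance of $(\xi,\xi')$. Thus $H^{-1}Z$ is within distance $\lambda^{-1}(C\sqrt a+2\sqrt\tau)\to0$ of $\zeta_N$. Together with (1), this proves (2). ∎

## Appendix B: Proofs of Theorems 3 and 4

All attributes in the construction lie on one line of $\mathbb E$, which we identify with $\mathbb R$.

### B.1 A Code with a Small Circuit

A *circuit* consists of wires carrying values in $\mathbb F_2$. Each wire is either an input or a *gate*, which is the sum of two distinct earlier wires. With at least two inputs, zeros and copies cost a bounded number of gates each. We may therefore assume that distinct outputs use distinct wires.

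**Lemma 3.** *Let $\nu\ge2$, $0<\eta\le1/2$ and $\ell=\lceil2(\nu+1)/\eta^2\rceil$. There is a linear map $Q:\mathbb F_2^\nu\to\mathbb F_2^\ell$, computed by a circuit with $O(\ell\log^2\ell)$ wires, such that the unit vectors*
$$\phi(y)=\ell^{-1/2}\big((-1)^{(Qy)_j}\big)_{j\le\ell}$$
*satisfy $|\langle\phi(y),\phi(y')\rangle|\le\eta$ for $y\ne y'$.*

*Proof.* Let $Q$ be a uniformly random Toeplitz matrix. For $y\neq0$ the vector $Qy$ is uniform, because each coordinate involves a diagonal of $Q$ not involved in the earlier coordinates. By Hoeffding's inequality, $|\langle\phi(y),\phi(0)\rangle|>\eta$ has probability at most $2e^{-(\nu+1)}$. A union bound gives a suitable $Q$, since $\langle\phi(y),\phi(y')\rangle=\langle\phi(y+y'),\phi(0)\rangle$.

The coordinates of $Qy$ are coefficients of the product of $y$ with a fixed polynomial of degree $O(\ell)$. Such products have bilinear algorithms over $\mathbb F_2$ with $O(\ell\log\ell\log\log\ell)$ operations [4]. Fixing one factor gives the circuit. ∎

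We let $y\in\mathbb F_2^\nu$ act on $\mathbb R^\ell$ by the signs $(-1)^{(Qy)_j}$. It then maps $\phi(y')$ to $\phi(y+y')$.

### B.2 The Graph Construction

**Lemma 4.** *Let $n$ be large and $B=\lfloor n/2\rfloor$. There are integers $t,k,s$ with*
$$\log^2n\le t<2\log^2n,\qquad 1\le k\le\log n,\qquad n/\log^Cn\le s\le n,$$
*index sets $\mathcal P$ and $\mathbb F$ of sizes $s$ and $t$, and a symmetric matrix $z\in\mathcal X$ with stabilizer $G\le S_n$, with the following properties.*

*The space $z^\perp$ contains mutually orthogonal $G$-invariant spaces $U,W_1,\dots,W_B$ of symmetric matrices, where the $W_l$ are isometric copies of one representation $W$ of $G$. There are unit vectors $e\in U$ and $u_{f,\sigma}\in W$, for $f\in\mathcal P$ and $\sigma\in\mathbb F$, such that:*

*(G1) $|\langle ge,e\rangle|\le1/2$ for all $g\in G\setminus\{\mathrm{id}\}$.*

*(G2) For every map $S:\mathcal P\to\mathbb F$ there is a unit vector $w_S\in W$ with $\max_{g\in G}\langle\pm gu_{f,S(f)},w_S\rangle\ge t^{-1/2}$ for all $f$ and both signs.*

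*(G3) For every $v\in W$,*
$$\frac1{st}\sum_{f,\sigma}\max_{g\in G}\langle gu_{f,\sigma},v\rangle^2\le\frac{k+2}{t^2}\|v\|^2 .$$

Thus, once one value of $\sigma$ has been observed for each $f$, a single direction fits all these observations. By (G3), every direction fits the whole population much worse.

*Proof.* We first define $G$ abstractly and then realize it by vertex permutations.

*Step 1: The group.* Let $t$ be the power of two in $[\log^2n,2\log^2n)$, and let $\mathbb F$ be the field with $t$ elements. Let $k\ge1$ satisfy $s:=t^k\le n$; it is chosen in Step 4. Then $k\le\log n<t$. Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree less than $k$. Let $A=\mathbb F^{\mathcal P}$, with standard basis $(1_f)_{f\in\mathcal P}$.

Let $G_0$ be the additive group of arrays $(g_{\alpha,\beta})_{(\alpha,\beta)\in\mathbb F^2}$ with entries in $A$ such that
$$\text{for each }f\in\mathcal P,\text{ the function }\alpha\mapsto g_{\alpha,f(\alpha)}(f)\text{ belongs to }\mathcal P .$$
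Put $G=G_0\times\mathbb F_2$. Both $A$ and $G$ are vector spaces over $\mathbb F_2$.

Apply Lemma 3 to $G$ with $\eta=1/2$. This gives a representation $U$, and the code vector $e$ of the zero element satisfies (G1).

Apply Lemma 3 to $A$ with $\eta=1/t$ to obtain $\phi:A\to\mathbb R^\ell$. Let $W$ consist of $t^2$ blocks $\mathbb R^\ell$, indexed by $\mathbb F^2$. An element $g\in G_0$ acts on block $(\alpha,\beta)$ through $g_{\alpha,\beta}$. The factor $\mathbb F_2$ acts on $W$ by $\pm1$.

Let $u_{f,\sigma}$ have the block $t^{-1/2}\phi(\sigma\alpha^k1_f)$ at $(\alpha,f(\alpha))$ for each $\alpha\in\mathbb F$, and zero blocks elsewhere.

*Step 2: Property (G2).* Regard $S$ as an element of $A$. Let $w_S$ have the block $t^{-1}\phi(\alpha^kS)$ at every $(\alpha,\beta)$.

Fix $f$ and define $g\in G_0$ as follows. Put $g_{\alpha,\beta}(f)=0$ for all $\alpha,\beta$. For $f'\ne f$, the polynomials $f$ and $f'$ agree at fewer than $k$ points. Choose $\pi_{f'}\in\mathcal P$ with $\pi_{f'}(\alpha)=\alpha^kS(f')$ at these points, and put
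$$g_{\alpha,\beta}(f')=\begin{cases}\pi_{f'}(\alpha)&\text{if }\beta=f'(\alpha),\\ \alpha^kS(f')&\text{otherwise.}\end{cases}$$
Then $g\in G_0$, and $g_{\alpha,f(\alpha)}+S(f)\alpha^k1_f=\alpha^kS$ for every $\alpha$. Hence $\langle gu_{f,S(f)},w_S\rangle=t\cdot t^{-3/2}=t^{-1/2}$. The factor $\mathbb F_2$ supplies the other sign.

*Step 3: Property (G3).* Fix $f$, and choose a maximizer $g^\sigma\in G_0$ for each $\sigma$. Block $(\alpha,f(\alpha))$ of $g^\sigma u_{f,\sigma}$ is $t^{-1/2}\phi(y)$, where the $f$-coordinate of $y$ is $\sigma\alpha^k$ plus a polynomial in $\alpha$ of degree less than $k$. For $\sigma\ne\sigma'$, the arguments $y$ therefore coincide for at most $k$ values of $\alpha$. It follows that
$$|\langle g^\sigma u_{f,\sigma},g^{\sigma'}u_{f,\sigma'}\rangle|\le\frac{k+1}{t}.$$
The Gram matrix of these $t$ unit vectors thus has norm at most $k+2$. They are supported on the blocks $(\alpha,f(\alpha))$, so
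$$\sum_\sigma\langle g^\sigma u_{f,\sigma},v\rangle^2\le(k+2)\sum_\alpha\|v_{\alpha,f(\alpha)}\|^2 .$$
For each $(\alpha,\beta)$, a fraction $1/t$ of all $f$ satisfies $f(\alpha)=\beta$. Averaging over $f$ and dividing by $t$ gives (G3).

*Step 4: A circuit for the action.* Parametrize $G$ freely by the following data: for each $f$, the coefficients of the polynomial $\alpha\mapsto g_{\alpha,f(\alpha)}(f)$ and the unconstrained entries $g_{\alpha,\beta}(f)$; and the bit in the factor $\mathbb F_2$.

The group acts on $U\oplus W$ by coordinate signs. We compute the bits that give these signs by evaluating the $s$ polynomials, applying the code for $A$ in each of the $t^2$ blocks, adding the last bit, and applying the code for $G$. By Lemma 3, this takes at most $s\log^{C_0}n$ wires, with $C_0$ absolute.

Choose the largest $k$ with $6t^k\log^{C_0}n\le n/2$. For large $n$ we have $k\ge1$ and $s\ge n/\log^Cn$.

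*Step 5: The graph.* We use the gadgets of [3]. For each wire $j$, take two vertices $(j,0)$ and $(j,1)$. For each gate $j$ with predecessors $j_1,j_2$, take four more vertices indexed by $(y_1,y_2)\in\mathbb F_2^2$. Join such a vertex by unit edges to $(j_1,y_1)$, $(j_2,y_2)$ and $(j,y_1+y_2)$. This uses at most $n/2$ vertices. Leave the other vertices isolated. Give each pair, each quadruple, and each isolated vertex its own vertex attribute. Let $z$ be the resulting matrix.

An automorphism of $z$ fixes the isolated vertices and translates each pair $j$ by some $\iota_j\in\mathbb F_2$. Such translations extend to a quadruple exactly when $\iota_j=\iota_{j_1}+\iota_{j_2}$, and the extension is unique. So automorphisms correspond to evaluations of the circuit, and the stabilizer of $z$ is isomorphic to $G$.

For an isolated vertex $o$ and a wire $j$, consider the symmetric matrix with weight $1/2$ on the edge $\{o,(j,0)\}$ and weight $-1/2$ on $\{o,(j,1)\}$. These matrices are orthonormal and orthogonal to $z$. An automorphism multiplies such a matrix by $(-1)^{\iota_j}$. Hence each isolated vertex, together with the output wires, carries a copy of $U\oplus W$. Take $B$ of the copies of $W$ and one copy of $U$. ∎

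### B.3 Proof of Theorem 3

*The distribution.* With the objects of Lemma 4, put
$$p=\frac{sB}N\le\frac{n^2}N,\qquad \theta^2=\frac{s}{96\,tN},\qquad \mu=\frac{s\sqrt B}N,\qquad m=Tz+\theta e .$$
Choose the scalar $T$ so large that $\|\gamma m-m\|>2n+2$ for all $\gamma\notin G$.

Let $X=[x]$ with $x=m+\xi$. With probability $1-p$, put $\xi=0$. Otherwise let $\xi$ be the copy of $\pm u_{f,\sigma}$ in $W_l$, where the sign, $l$, $f$ and $\sigma$ are independent and uniform. Then $\mathrm E\xi=0$.

If $\|v\|\le n$ and $\gamma\notin G$, then $\|\gamma x-m-v\|>n+1\ge\|x-m-v\|$. So only elements of $G$ matter in $h_v(x)$. Since $m$ is orthogonal to every $W_l$,
$$h_v(x)=\max_{g\in G}\big\{\langle gm-m,m+v\rangle+\langle g\xi-\xi,v\rangle\big\}\qquad(\|v\|\le n).\tag{8}$$
For $g\in G\setminus\{\mathrm{id}\}$, (G1) gives
$$\theta^2\le\|gm-m\|^2\le3\theta^2,\qquad -\tfrac32\theta^2\le\langle gm-m,m\rangle\le-\tfrac12\theta^2 .\tag{9}$$

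*Properties (P1) and (P3).* Let $M=[m]$. By (8) and (9), $h_0(x)=0$. Thus $d(X,M)=\|\xi\|$, which proves (P1).

The bounds on $s$ and $t$ give $\mu/(128t)\ge\delta_*$ for a suitable absolute $c$. Since $\theta^2=\mu^2/(96tp)\ge\mu^2/(96t)$, we have $r_M\ge\theta/2\ge\mu/(128t)$. This proves (P3).

*Property (P2).* Write $Y=[m+v]$ with $\|v\|=d(Y,M)$. By (3),
$$F(Y)-F(M)=\|v\|^2-2\,\mathrm Eh_v(x),$$
which gives the upper bound. If $\|v\|>n$, the triangle inequality gives $F(Y)-F(M)\ge\|v\|^2-2\|v\|\ge(1-2/n)\|v\|^2$.

Now let $\|v\|\le n$, and put $\psi=\max_{g\in G}|\langle g\xi,v\rangle|$. By (G3),
$$\mathrm E\psi^2\le\frac pB\cdot\frac{k+2}{t^2}\|v\|^2=\varepsilon^2\theta^2\|v\|^2,\qquad \varepsilon^2:=\frac{96(k+2)}t\le\frac C{\log n}.$$

If $\|v\|\le\theta/8$, then (9) gives $\langle gm-m,m+v\rangle\le-\theta^2/4$ for $g\ne\mathrm{id}$. Hence $h_v(x)\le(2\psi-\theta^2/4)_+\le4\psi^2/\theta^2$, and so $\mathrm Eh_v(x)\le4\varepsilon^2\|v\|^2$.

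If $\|v\|>\theta/8$, we use that $m+v$ is optimally aligned with $m$, so that $\langle gm-m,m+v\rangle\le0$. Hence $h_v(x)\le2\psi$, and $\mathrm Eh_v(x)\le2\varepsilon\theta\|v\|\le16\varepsilon\|v\|^2$.

This proves (P2). For large $n$ it also shows that $M$ is the unique Fréchet mean.

*Property (P4).* Call $(l,f)$ the *cell* of an observation with $\xi_i\ne0$. An observation falls into any given cell with probability $1/N$. Let $J$ be the set of indices of the first observations in the occupied cells. Consider three events.

1. $|J|\ge sB/2$. Each cell is occupied with probability greater than $0.6$, and the occupancy indicators are negatively correlated. By Chebyshev's inequality, this event fails with probability at most $100/(sB)$.
2. Each $W_l$ contains at most $2s$ of the nonzero $\xi_i$. These counts are binomial with mean $s$. By Chernoff's bound, this event fails with probability at most $B\exp(-s/3)$.
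3. $\|N^{-1}\sum_{i\notin J}\xi_i\|\le\mu/(4\sqrt t)$. The signs are independent of $J$ and of the labels $(l,f,\sigma)$, so the squared norm has expectation at most $p/N=\mu^2/s$. By Markov's inequality, this event fails with probability at most $16t/s$.

For large $n$, all three hold with probability at least $1-n^{-1/2}$. Assume that they do.

Let $S_l(f)$ be the value of $\sigma$ in the first observation of cell $(l,f)$, and zero if the cell is empty. Let $v\in W_1\oplus\dots\oplus W_B$ have the components
$$v_l=\frac{\mu}{4\sqrt{tB}}\,w_{S_l},\qquad\text{so that}\qquad\|v\|=\frac\mu{4\sqrt t}\le1 .$$
Since $v\perp U$, it follows from (8), (9) and (G2) that
$$\langle\xi_i,v\rangle+h_v(x_i)\ge\frac{\|v\|}{\sqrt{tB}}-\frac32\theta^2\qquad(i\in J).$$
For $i\notin J$ we use $h_v(x_i)\ge0$ and the third event. With $sB/2\le|J|\le sB$ and $3p\theta^2=\mu^2/(32t)$, we obtain
$$\begin{aligned}\hat F_N(m)-\hat F_N(m+v)&=\frac2N\sum_i\big(\langle\xi_i,v\rangle+h_v(x_i)\big)-\|v\|^2\\&\ge\frac{\mu^2}{4t}-\frac{\mu^2}{32t}-\frac{\mu^2}{8t}-\frac{\mu^2}{16t}=\frac{\mu^2}{32t}.\end{aligned}$$

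Let $[m+\hat v]$ be any sample mean, with $m+\hat v$ optimally aligned with $m$. As in (6), $\|\hat v\|\le2$. Let $\hat v_l$ be the projection of $\hat v$ onto $W_l$. By (8) and optimal alignment, $\langle\xi_i,\hat v\rangle+h_{\hat v}(x_i)$ is at most $\|\hat v_l\|$ if $0\ne\xi_i\in W_l$, and is zero if $\xi_i=0$. The second event gives
$$\frac{\mu^2}{32t}\le\hat F_N(m)-\hat F_N(m+\hat v)\le\frac{4s}N\sum_l\|\hat v_l\|\le4\mu\|\hat v\| .$$
Therefore $\|\hat v\|\ge\mu/(128t)\ge\delta_*$. ∎

### B.4 Proof of Theorem 4

(a) We have $D=O(n^2)$ and $\log|\Gamma|\le n\log n$, so
$$a_N=O\big(K^2n^2(n\log n+\log N)/N\big).$$
For $q=\infty$, take $K=1$. Then $b_N=0$, and $a_N\to0$ if $N/(n^3\log n)\to\infty$.

For $q<\infty$, take $K=(n\log^4n)^{1/(q-2)}$. Then $\tau\le K^{2-q}$, so $b_N=O(1/\log n)$. Also $a_N\to0$ if $c_q>1+8/(q-2)$. In both cases Theorem 1 applies.

(b) Suppose first that $N\ge n^2$. Multiply all attributes in Theorem 3 by $K=(N/n^2)^{1/q}$. By (P1), $\|d(X,M)\|_{L^q}\le1$. Property (P2) is invariant under scaling, and gives (A1) with $\lambda=1/2$ and $\rho=\infty$ for large $n$.

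In (P3) and (P4), $\delta_*$ is replaced by $K\delta_*$. If $c_q(1/2-1/q)>c$, then
$$\sqrt N\,K\delta_*=\frac{(n^\kappa/N)^{1/2-1/q}}{\log^cn}\to\infty .$$
Hence $R/\sqrt N\le r_M$ eventually, for each fixed $R$. Then (P2) gives (A2) with $H=I$ and $\omega_N(R)\le CR^2/\sqrt{\log n}$. Finally, (P4) gives $\sqrt N\,d(\hat M_N,M)\to\infty$ in probability.

If $N<n^2$, carry out the construction with $n'=\lfloor\sqrt N\rfloor$ in place of $n$. Add to $z$ another $n-n'$ isolated vertices with new, distinct attributes. This changes neither $G$ nor any estimate in B.3. Since $n'^2\le N\le n'^\kappa/\log^{c_q}n'$ for large $N$, the preceding argument applies. ∎
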